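\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{{\mathcal{#1}}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{remark}{Remark}[section]

\title{Local Stabilization on Arbitrarily Coarse Meshes by a Radau hp
Collocation Method Applied to Receding Horizon Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feedback obtained by applying the first control of an $hp$-collocation
scheme to the continuous-time system is analyzed without assuming that the
discretization is accurate. For an unconstrained, time-invariant
linear-quadratic problem with a positive definite running cost and the usual
Lyapunov condition on the terminal cost, the standard Radau points give a
stabilizing feedback on every mesh and for all polynomial degrees, and the
discrete optimal cost bounds the true closed-loop cost. The reason is that each
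discrete trajectory generates an exact trajectory of no greater cost. Among
collocation points with positive weights, only the standard Radau points have a
first control that always satisfies the underlying Lyapunov inequality; the
Gauss, Lobatto, and flipped Radau controls can be destabilizing. For a smooth
nonlinear system with a controllable linearization and control constraints that
are inactive at the equilibrium, local exponential stability is proved under
fast sampling, given either the terminal condition or a long horizon. The
neighborhood, decay rate, and sampling period depend on the discretization only
through an arbitrary upper bound for the mesh spacing.
\end{abstract}

\section{Introduction}
Closed-loop stability is established for an $hp$-collocation method applied in a
receding horizon fashion to the problem
\begin{equation}\label{P}
\left.\begin{array}{cl}
\mbox{minimize} & \displaystyle\int_0^T L(x(t),u(t))\,dt+C(x(T))\\[.1in]
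\mbox{subject to} & \dot x(t)=f(x(t),u(t)),\quad u(t)\in\C U,\quad x(0)=a,
\end{array}\right\}
\end{equation}
where $x(t)\in\R^n$, $\C U\subset\R^m$, and $a$ is the current state of the
system being controlled.

A mesh $0=t_0<\dots<t_K=T$ and degrees $N_k\ge1$ are given, and
$h_k=(t_k-t_{k-1})/2$. Let $\C S^d$ be the space of continuous functions from
$[0,T]$ to $\R^d$ that are polynomials of degree at most $N_k$ on
$[t_{k-1},t_k]$. On an interval of degree $N$, we choose points
$-1\le\tau_1<\dots<\tau_N\le1$ with interpolatory quadrature weights
$\omega_i>0$, and we set $t_{ki}=t_{k-1}+h_k(1+\tau_i)$ and
$w_{ki}=h_k\omega_i$. The discrete problem is
\begin{equation}\label{D}
\left.\begin{array}{cl}
\mbox{minimize} & J(x,U):=\sum_{k,i}w_{ki}L(x(t_{ki}),U_{ki})+C(x(T))\\[.05in]
\mbox{subject to} & \dot x(t_{ki})=f(x(t_{ki}),U_{ki}),\quad U_{ki}\in\C U,\\[.03in]
& x(0)=a,\quad x\in\C S^n,
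\end{array}\right\}
\end{equation}
where a derivative at $t_{ki}$ always refers to the $k$-th polynomial piece.
Except in Theorem~\ref{points}, the $\tau_i$ are the zeros of
\begin{equation}\label{pi}
\pi=P_N+\sigma P_{N-1},\qquad -1\le\sigma\le1,
\end{equation}
where $P_N$ is the Legendre polynomial. These zeros are distinct and lie in
$[-1,1]$, the weights are positive, and the quadrature is exact through degree
$2N-2$ \cite[Ch.~3]{Szego}. The value $\sigma=1$ gives the standard Radau points,
with $\tau_1=-1$; $\sigma=0$ gives the Gauss points; and $\sigma=-1$ gives the
flipped Radau points, with $\tau_N=1$. For $|\sigma|<1$, neither endpoint is a
zero. See \cite{Garg} for the associated schemes.

Hager, Hou, Mohapatra, Rao, and Wang \cite{HHMRW} obtain a convergence rate for
the Radau $hp$-scheme, and bounds for the integration matrices in their analysis
are established in \cite{CDHY}. For the purposes of that theory, the two sets of
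Radau points are interchangeable. It is also observed in \cite{HHMRW} that the
discrete control is only a list of values, and that the flipped scheme requires
a separate estimate for the control at $t=0$. In receding horizon control, this
initial value is the one sent to the plant, and the mesh is often coarse since
(\ref{D}) must be solved in real time. We therefore ask:
\begin{quote}
How fine must the mesh be for the feedback $\kappa(a)=U_{11}$ obtained from
(\ref{D}) to stabilize the continuous-time system, and does the answer depend on
the collocation points?
\end{quote}
We find that near an equilibrium, and under standard assumptions, the standard
Radau points need no refinement at all. This is false for the flipped points.

General stability results for controllers based on an approximate model, such as
those of Gr\"une and Ne\v si\'c \cite{GN} and Gyurkovics and Elaiw \cite{GE},
require a sufficiently small integration step. The closest earlier result is due
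to Blanchini, Miani, and Pellegrino \cite{BMP}. They show that a positive
definite convex value function for the explicit Euler scheme yields a
stabilizing control and a cost bound for the continuous system, whatever the step
size. This is the first-order case $N_k=1$, $\sigma=1$, where the discrete step
points along the vector field and convexity applies directly. Muehlebach and
D'Andrea \cite{MD} obtain stability and two-sided cost bounds for linear systems
with basis functions that are invariant under time shifts, their stabilizing
scheme satisfying the dynamics exactly. Piecewise polynomials on a fixed mesh are
not shift invariant, and the solution of (\ref{D}) need not be close to a
trajectory. We show that the collocation equations nonetheless possess an exact
substitute for the time shift.

The following assumption is in force everywhere.

{\bf Smoothness.} The functions $f$, $L$, and $C$ have Lipschitz continuous
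second derivatives near the origin; $f$, $L$, $C$, $\nabla L$, and $\nabla C$
vanish at the origin; and $0$ is an interior point of $\C U$.

Define $A=\nabla_xf(0,0)$, $B=\nabla_uf(0,0)$, $Q=\nabla^2L(0,0)$, and
$G=\nabla^2C(0)$. For $z=(x,u)$, let $L_2(z)=\frac12z\tr Qz$ and
$C_2(x)=\frac12x\tr Gx$. The problem is called {\it linear-quadratic} when
$f(x,u)=Ax+Bu$, $L=L_2$, $C=C_2$, and $\C U=\R^m$. Two further assumptions appear
in the results.
\begin{itemize}
\item[(A1)] The eigenvalues of $Q$ are at least $\alpha>0$, and $G$ is positive
semidefinite.
\item[(A2)] There is a matrix $F$ such that for all $x\in\R^n$,
\[
E_F(x):=x\tr G(A+BF)x+L_2(x,Fx)\le0 .
\]
\end{itemize}
Condition (A2) is the usual terminal condition for the undiscretized problem
\cite{Mayne}. Neither assumption involves the mesh.

We also use two properties of the points (\ref{pi}). Let
$\langle y,z\rangle=\sum_{k,i}w_{ki}\,y(t_{ki})\tr z(t_{ki})$, let
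$\|\cdot\|_\omega$ be the associated seminorm, and let $\|\cdot\|_k$ be the same
expression with the sum restricted to interval $k$. For $y\in\C S^d$, let
$y_k^\sharp$ be the coefficient of $P_{N_k}$ in the Legendre expansion of the
$k$-th piece of $y$, after mapping it to $[-1,1]$.
\begin{itemize}
\item[(P1)] For all $y,z\in\C S^d$,
$\ \langle y,\dot z\rangle=\int_0^Ty\tr\dot z\,dt
-2\sigma\sum_k(y_k^\sharp)\tr z_k^\sharp$.
\item[(P2)] For all $y\in\C S^d$ and $t\in[t_{k-1},t_k]$,
$\ |y(t)-y(t_{k-1})|\le\sqrt{2h_k}\,\|\dot y\|_k$.
\end{itemize}
Both are known in substance: (P1) is a form of the identity behind algebraic
stability of Runge--Kutta methods \cite{BB,HW}, and (P2) corresponds to the
property of the same name in \cite{HHMRW}. Short proofs are in the Appendix.

Let $V(a)$ denote the optimal cost in (\ref{D}). We write $s$ for real time, and
$\xi$ and $v$ for the state and control of the actual system.
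\smallskip

\begin{theorem}\label{linear}
Suppose that the problem is linear-quadratic, {\rm(A1)} and {\rm(A2)} hold, and
$\sigma=1$. For every horizon, mesh, and choice of degrees, the following hold.
\begin{itemize}
\item[\rm(a)] Problem $(\ref{D})$ has a unique solution for each $a$, $V$ is a
positive definite quadratic form, and
\begin{equation}\label{lyap}
\nabla V(a)\tr(Aa+Bv)+L(a,v)\le0
\end{equation}
for $v=\kappa(a)=U_{11}$. The system $\dot\xi=A\xi+B\kappa(\xi)$ is exponentially
stable, and $\int_0^\infty L(\xi,\kappa(\xi))\,ds\le V(\xi(0))$.
\item[\rm(b)] There is a linear map taking each feasible point $(x,U)$ of
$(\ref{D})$ to an exact solution $(\xi,v)$ of $\dot\xi=A\xi+Bv$ on $[0,\infty)$
with $\xi(0)=a$, $v(0)=U_{11}$, and
\[
\int_0^sL(\xi,v)\,ds'+V(\xi(s))\le J(x,U)\quad\mbox{for all }s\ge0 .
\]
\end{itemize}
\end{theorem}
\smallskip

The next result determines all the points for which (\ref{lyap}) is valid.
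\smallskip

\begin{theorem}\label{points}
Let $-1\le\tau_1<\dots<\tau_N\le1$ be any points with positive interpolatory
weights, used on each mesh interval. Consider all linear-quadratic problems, of
all dimensions, that satisfy {\rm(A1)} and {\rm(A2)}, all meshes, and all $a$.
\begin{itemize}
\item[\rm(a)] Problem $(\ref{D})$ is always feasible and $(\ref{lyap})$ always
holds for some $v$ if and only if the points are the zeros of $(\ref{pi})$ with
$0\le\sigma\le1$.
\item[\rm(b)] The same holds with $v=U_{11}$ if and only if they are the standard
Radau points.
\item[\rm(c)] If $\tau_1>-1$ or $\tau_N=1$, then for any real coefficients
$\theta_i$ there is a controllable scalar problem in this class, with $K=1$, for
which the feedback $\sum_i\theta_iU_{1i}$ gives an unstable closed loop.
\end{itemize}
\end{theorem}
\smallskip

Part (c) covers the Gauss, Lobatto, and flipped Radau points, whether the first
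control or its polynomial extrapolation to $t=0$ is applied. For nonlinear
systems, we have the following local result. The number $\bar h$ in it may be as
large as desired.
\smallskip

\begin{theorem}\label{main}
Suppose that $\sigma=1$, {\rm(A1)} holds, and $(A,B)$ is controllable. For any
$\bar h>0$ and $\epsilon>0$, there exist positive constants $\rho$, $\rho_0$,
$\delta$, $T_0$, and $c$ such that the following hold for every horizon $T$,
every mesh with $\max_kh_k\le\bar h$, and all degrees $N_k\ge1$.
\begin{itemize}
\item[\rm(a)] For $|a|\le\rho$, problem $(\ref{D})$ has a strict local minimizer
with $\|x\|_\infty+\|U\|_\infty\le c|a|$, namely the stationary point singled out
in Lemma~$\ref{nonlinear}$. Let $\kappa(a)=U_{11}\in\C U$ and $V(a)$ be its first
control and its cost.
\item[\rm(b)] Suppose that either {\rm(A2)} holds or $T\ge T_0$. If
$0=s_0<s_1<\cdots$ tend to infinity with $s_{j+1}-s_j\le\delta$, and
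$|a|\le\rho_0$, then the solution of
\[
\dot\xi=f(\xi,v),\quad \xi(0)=a,\quad
v(s)=\kappa(\xi(s_j))\ \mbox{ for }s_j\le s<s_{j+1},
\]
exists for all $s\ge0$ and satisfies
\[
|\xi(s)|\le ce^{-s/c}|a|,\qquad
\int_0^\infty L(\xi,v)\,ds\le(1+\epsilon)V(a).
\]
\end{itemize}
\end{theorem}
\smallskip

The alternative $T\ge T_0$ allows $C=0$; for its counterpart without
discretization, see \cite{JH}. The control constraint is inactive in the
neighborhood given by the theorem.

Section~\ref{abstract} describes the space of discrete trajectories. The shift on
this space is constructed in Section~\ref{shift}, which contains the proof of
Theorem~\ref{linear}, a version with path constraints, and a comparison of the
two Radau costs. Theorem~\ref{points} is proved in Section~\ref{char}.
Sections~\ref{dynamics} and \ref{Lip} give the mesh-independent estimates that
lead to Theorem~\ref{main}. Two examples in Section~\ref{examples} show what can
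go wrong with the flipped points and with active constraints.

{\bf Notation.} The Euclidean norm is $|\cdot|$, and $\C P_N$ is the space of
polynomials of degree at most $N$. An {\it array} is a family of vectors indexed
by $(k,i)$. Inside $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\omega$, a function
is identified with the array of its values at the collocation points. The norm
$\|\cdot\|_\infty$ is the maximum of $|\cdot|$ over $[0,T]$ for an element of
$\C S^d$, and over $(k,i)$ for an array. We let $\C S_0^n$ denote the functions
in $\C S^n$ that vanish at $0$. A matrix is {\it Hurwitz} if its eigenvalues have
negative real parts. Unless stated otherwise, the generic constant $c$ is
independent of $a$, $T$, the mesh, and the degrees, but it may depend on $\bar h$.

\section{Abstract setting}\label{abstract}
In Sections~\ref{abstract}--\ref{char}, the problem is linear-quadratic and (A1)
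holds. On a coarse mesh, a given control need not determine a discrete state.
Feasibility of (\ref{D}) follows instead from a classical weighted energy
argument; compare \cite[Sect.~IV.14]{HW}.
\smallskip

\begin{lemma}\label{feasible}
If $-1\le\sigma\le1$ and $A_0$ is Hurwitz, then for each $a$ and each array $p$,
there is a unique $x\in\C S^n$ with $x(0)=a$ and
$\dot x(t_{ki})=A_0x(t_{ki})+p_{ki}$ for all $k$ and $i$.
\end{lemma}
\smallskip

\begin{proof}
The equations on each interval form a square linear system. It is enough to show
that $x=0$ when $x\in\C P_N^n$, $x(-1)=0$, and $x'(\tau_i)=hA_0x(\tau_i)$ for all
$i$. By Lyapunov's theorem, there is an inner product on $\R^n$ with
$(A_0y,y)\le0$ for all $y$. Write $x=(1+\tau)y$ with $y\in\C P_{N-1}^n$. The
quadrature is exact for $(x',y)$, so
\[
(y(1),y(1))+\frac12\int_{-1}^1(y,y)\,d\tau=\int_{-1}^1(x',y)\,d\tau
=h\sum_i\omega_i(1+\tau_i)(A_0y(\tau_i),y(\tau_i))\le0 .
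\]
Hence $y=0$.
\end{proof}
\smallskip

If $(A,B)$ is stabilizable, we choose $F$ with $A+BF$ Hurwitz and put
$U_{ki}=Fx(t_{ki})$; by Lemma~\ref{feasible}, (\ref{D}) is feasible for every
$a$. This applies when (A2) holds. Indeed, $x\tr G(A+BF)x<0$ for $x\ne0$, so $G$
is positive definite and $A+BF$ is Hurwitz.

As $a$ varies, the feasible points form a vector space, and $J$ is a positive
definite quadratic form on it. For if $J(x,U)=0$, then $x$ and $U$ vanish at the
collocation points, hence so does $\dot x$, and each piece of $x$ is the constant
zero. Consequently, whenever (\ref{D}) is feasible for all $a$, its solution is
unique and linear in $a$, and $V$ is a positive definite quadratic form. This
paragraph applies to any points with positive weights.

Now let $0\le\sigma\le1$, so that $\tau_N<1$. An element of $\C S^m$ is uniquely
determined by arbitrary values at the collocation points and at $T$: starting
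from the last interval, each piece interpolates at its $N_k$ collocation points
and its right endpoint. Given an $m$ by $n$ matrix $F$, we may therefore extend
the array $U$ to $u\in\C S^m$ by requiring $u(T)=Fx(T)$. This identifies the
feasible points with
\[
\C Z=\{z=(x,u)\in\C S^{n+m}:\ \dot x=Ax+Bu\mbox{ at each }t_{ki},\ \
u(T)=Fx(T)\},
\]
and we write $J(z)$ for the cost. When $\sigma=1$, we have $u(0)=U_{11}$.

\section{Analysis of the discrete time shift}\label{shift}
The time shift of an exact trajectory is generated by $z\mapsto\dot z$. This map
does not act on $\C Z$ since $\dot z$ jumps at the mesh points. We replace it by
$Sz=(\tilde x,\tilde u)$, where
\[
\tilde x=Ax+Bu\ \mbox{ on }[0,T],
\]
and $\tilde u\in\C S^m$ is determined by $\tilde u(t_{ki})=\dot u(t_{ki})$ and
$\tilde u(T)=F\tilde x(T)$.
\smallskip

\begin{proposition}\label{key}
Let $0\le\sigma\le1$ and let $F$ be any $m$ by $n$ matrix. Then $S$ maps $\C Z$
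into itself, and for all $z=(x,u)\in\C Z$,
\begin{equation}\label{dJ}
\nabla J(z)[Sz]=-L(z(0))+E_F(x(T))-4\sigma\sum_kL(z_k^\sharp).
\end{equation}
If $(A,B)$ is stabilizable and $z$ solves $(\ref{D})$, then
\begin{equation}\label{dV}
\nabla V(a)\tr(Aa+Bu(0))+L(a,u(0))=E_F(x(T))-4\sigma\sum_kL(z_k^\sharp).
\end{equation}
\end{proposition}

\begin{proof}
We have $\tilde x\in\C S^n$, and by the collocation equations,
\begin{equation}\label{nodal}
(Sz)(t_{ki})=\dot z(t_{ki})\quad\mbox{for all }k\mbox{ and }i.
\end{equation}
The derivative of $\tilde x$ is $A\dot x+B\dot u$, which equals
$A\tilde x+B\tilde u$ at $t_{ki}$ by (\ref{nodal}). Thus $Sz\in\C Z$.

For a quadratic form $\phi$, property (P1) with $y=\nabla\phi(z)$ gives
\begin{equation}\label{chain}
\langle\nabla\phi(z),\dot z\rangle
=\phi(z(T))-\phi(z(0))-4\sigma\sum_k\phi(z_k^\sharp).
\end{equation}
By (\ref{nodal}) and the relation $u(T)=Fx(T)$,
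\[
\nabla J(z)[Sz]=\langle\nabla L(z),\dot z\rangle+x(T)\tr G(A+BF)x(T).
\]
Taking $\phi=L$ in (\ref{chain}) yields (\ref{dJ}).

If $z$ is optimal, then $V(a+s\tilde x(0))\le J(z+sSz)$ for all real $s$, with
equality at $s=0$. The two sides therefore have the same derivative at $s=0$,
which is (\ref{dV}).
\end{proof}
\smallskip

{\it Proof of Theorem~$\ref{linear}$.}
Take $F$ from (A2). Existence, uniqueness, and positive definiteness were shown
in Section~\ref{abstract}. The right side of (\ref{dV}) is nonpositive and
$u(0)=U_{11}$, which gives (\ref{lyap}). Along the closed loop,
\[
\frac{d}{ds}V(\xi)\le-L(\xi,\kappa(\xi))\le-\frac\alpha2|\xi|^2,
\]
and the rest of (a) follows. For (b), let $z\in\C Z$ represent $(x,U)$, and define
\begin{equation}\label{realize}
z_s=e^{sS}z\in\C Z,\qquad(\xi(s),v(s))=z_s(0).
\end{equation}
The state component of $(Sz_s)(0)$ is $A\xi(s)+Bv(s)$, so $\dot\xi=A\xi+Bv$. By
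(\ref{dJ}), the derivative of $J(z_s)$ is at most $-L(\xi(s),v(s))$. Integrate
and use $V(\xi(s))\le J(z_s)$. \endproof
\smallskip

Formula (\ref{realize}) attaches a function of time to the discrete control. It
is a sum of exponentials with polynomial coefficients, and the resulting family
of trajectories is shift invariant. The argument of \cite[Prop.~8.1]{MD} thus
becomes available for collocation, provided that constraints are imposed on these
trajectories. For a closed convex set $\C K\subset\R^{n+m}$, define
\[
\C Z_{\C K}=\{z\in\C Z:\ (e^{sS}z)(0)\in\C K\mbox{ for all }s\ge0\}.
\]

\begin{corollary}\label{constrained}
Under the hypotheses of Theorem~$\ref{linear}$, let $0=s_0<s_1<\cdots$ be any
times tending to infinity. At time $s_j$, minimize $J$ over $z\in\C Z_{\C K}$ with
$x(0)=\xi(s_j)$, and apply the control $(\ref{realize})$ for a time
$s_{j+1}-s_j$. If the first problem is feasible, then all are feasible,
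$(\xi(s),v(s))\in\C K$ for all $s\ge0$, $\xi(s)\to0$, and
$\int_0^\infty L(\xi,v)\,ds$ is at most the first optimal cost.
\end{corollary}
\smallskip

\begin{proof}
Since $\C Z_{\C K}$ is closed and convex and $J$ is positive definite, each
feasible problem has a unique solution. If $z$ is the solution at $s_j$, then
$e^{(s_{j+1}-s_j)S}z$ is feasible at $s_{j+1}$, and by (\ref{dJ}) its cost is at
most $J(z)-\int_{s_j}^{s_{j+1}}L(\xi,v)\,ds$. Summing over $j$ gives the cost
bound. By (A1), $\xi$ and $v$ are square integrable. So is $\dot\xi$, and
therefore $\xi(s)\to0$.
\end{proof}
\smallskip

We next compare $V$ with the optimal cost $V_\infty$ of the continuous problem on
$[0,\infty)$. The two Radau schemes lie on opposite sides of $V_\infty$, and the
upper bound has the full order of the method.
\smallskip

\begin{proposition}\label{bracket}
Suppose that $(A,B)$ is stabilizable and $C=V_\infty$. On every mesh,
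$V\le V_\infty$ when $\sigma=-1$, and $V\ge V_\infty$ when $\sigma=1$. In the
latter case, if all $N_k=N$ and $h=\max_kh_k$ is sufficiently small, then
\[
V(a)-V_\infty(a)\le ch^{2N-1}|a|^2,
\]
where $c$ may depend on $N$ and $T$.
\end{proposition}
\smallskip

\begin{proof}
By the theory of the algebraic Riccati equation \cite{AM}, $V_\infty$ is a
positive definite quadratic form, and there is a matrix $F_*$ such that
$A_*=A+BF_*$ is Hurwitz and
\[
\nabla V_\infty(x)\tr(Ax+Bu)+L(x,u)=L(0,u-F_*x)\quad\mbox{for all }x,u.
\]
We sum this identity over the collocation points and apply (\ref{chain}) with
$\phi=V_\infty$. For any feasible point,
\[
J(x,U)=V_\infty(a)+\sum_{k,i}w_{ki}L(0,U_{ki}-F_*x(t_{ki}))
+4\sigma\sum_kV_\infty(x_k^\sharp).
\]
By Lemma~\ref{feasible}, there is a feasible point with $U_{ki}=F_*x(t_{ki})$.
Both inequalities follow.

To estimate $x_k^\sharp$ for this feasible point, define, for a scalar or a square
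matrix $\beta$,
\begin{equation}\label{ybeta}
y_\beta=\sum_{j=0}^N\beta^{N-j}\pi^{(j)},\qquad\mbox{so that}\qquad
y_\beta'-\beta y_\beta=-\beta^{N+1}\pi .
\end{equation}
Thus $y_\beta'=\beta y_\beta$ at the zeros of $\pi$. With $\beta=h_kA_*$, we have
$y_\beta=\pi^{(N)}I+O(h_k)$ on $[-1,1]$, where $\pi^{(N)}$ is a nonzero constant.
For small $h$, the $k$-th piece of $x$ is therefore
$y_\beta(\tau)y_\beta(-1)^{-1}x(t_{k-1})$. It follows that
$|x(t_k)|\le(1+ch_k)|x(t_{k-1})|$ and
$|x_k^\sharp|\le ch_k^N|x(t_{k-1})|\le ch_k^N|a|$. Since
$\sum_kh_k^{2N}\le Th^{2N-1}$, the proof is complete.
\end{proof}

\section{Characterization of the collocation points}\label{char}
We now prove Theorem~\ref{points}. Let $\pi$ be a polynomial of degree $N$ that
vanishes at the given points; (\ref{ybeta}) remains valid. In the constructions
below, $K=1$ and $T=2$, and $[0,T]$ is identified with $[-1,1]$. Constants may
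depend on the points.

{\it Part} (c). For $\beta>0$, consider the scalar problem
\[
\dot x=\beta x+u,\quad L=\tfrac12(x^2+u^2),\quad C=\tfrac12gx^2,\quad
g=\beta+\sqrt{\beta^2+1}.
\]
It satisfies (A1), and (A2) holds with $F=-g$. As $\beta\to\infty$,
\[
\beta^{-N}y_\beta=\pi+\beta^{-1}\pi'+O(\beta^{-2}).
\]
If $\tau_1>-1$, then $\pi(-1)\ne0$, and $x=y_\beta/y_\beta(-1)$ is bounded on
$[-1,1]$ uniformly for large $\beta$. If $\tau_1=-1$ and $\tau_N=1$, then
$x(\tau_i)\to\pi'(\tau_i)/\pi'(-1)$, where $\pi'(-1)\ne0$. In either case, $x$
stays bounded at the collocation points and at $1$. The pair $(x,0)$ is feasible
for $a=1$, so $V(1)\le c\beta$. The optimal controls for $a=1$ satisfy
$\omega_iU_{1i}^2\le2V(1)$, and hence $|U_{1i}|\le c\sqrt\beta$. The closed-loop
eigenvalue $\beta+\sum_i\theta_iU_{1i}$ is positive for large $\beta$.

{\it Part} (a). Sufficiency follows from Section~\ref{abstract} and (\ref{dV}),
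with $v=u(0)$. For necessity, take $n=N+1$, $m=1$, $B=0$, and
$A={\rm diag}(\beta_0,\dots,\beta_N)$, where the $\beta_l$ are distinct negative
numbers. We take them so close to zero that the collocation equations have a
unique solution for each initial value, as they do when $A=0$. Let
$x=(y_{\beta_0},\dots,y_{\beta_N})$ and $a=x(-1)$, so that $x$ is the discrete
state starting from $a$. The derivatives $\pi^{(j)}$, $0\le j\le N$, form a basis
of $\C P_N$, and the components of $x$ are obtained from them by a nonsingular
Vandermonde matrix. Hence any $y\in\C P_N$ can be written as $y=b\tr x$ for some
$b\in\R^n$.

Given $y$ and $\eta>0$, let $Q_\eta=bb\tr+\eta I$ and
$L=\frac12(x\tr Q_\eta x+u^2)$, and let $G$ be the positive definite solution of
$A\tr G+GA=-Q_\eta$. Then (A1) holds, and (A2) holds with $F=0$. The optimal
control is zero. The discrete state starting from $a+sAa$ is $x+sAx$, and $Ax=x'$
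at each $\tau_i$. Therefore
\[
\nabla V(a)\tr Aa=\sum_i\omega_i\,x(\tau_i)\tr Q_\eta x'(\tau_i)
-\tfrac12x(1)\tr Q_\eta x(1).
\]
By (\ref{lyap}), this is at most $-\frac12a\tr Q_\eta a$. Letting $\eta\to0$, we
obtain
\begin{equation}\label{sign}
e(y^2)\le0\ \mbox{ for all }y\in\C P_N,\quad\mbox{where}\quad
e(\psi):=\sum_i\omega_i\psi'(\tau_i)-\int_{-1}^1\psi'\,d\tau .
\end{equation}

The remaining step parallels the classification of algebraically stable
collocation methods \cite{Burrage,HW}, with the sign reversed. Since the weights
are interpolatory, $e$ vanishes on $\C P_N$. Suppose that it vanishes on
$\C P_{N+j-1}$, where $1\le j\le N-1$. Then $e(\tau^{2j})=0$, and (\ref{sign})
with $y=\tau^j+s\tau^N$ gives $2s\,e(\tau^{N+j})+s^2e(\tau^{2N})\le0$ for all real
$s$. Hence $e(\tau^{N+j})=0$. By induction, the quadrature is exact on
$\C P_{2N-2}$. Thus $\pi$ is orthogonal to $\C P_{N-2}$, and after scaling,
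$\pi=P_N+\sigma P_{N-1}$ for some real $\sigma$. The proof of (P1) uses only these
facts, so $e(P_N^2)=-4\sigma$, and $\sigma\ge0$ by (\ref{sign}). Since all zeros
of $\pi$ lie in $[-1,1]$, we also have $1-\sigma=(-1)^N\pi(-1)\ge0$.

{\it Part} (b). Sufficiency is Theorem~\ref{linear}. Conversely, (\ref{lyap}) with
$v=U_{11}$ implies closed-loop stability, so $\tau_1=-1$ by part (c). Part (a)
then gives $\sigma=1$. This completes the proof of Theorem~\ref{points}.
\smallskip

\begin{remark}
The Gauss points satisfy part {\rm(a)}, as one would expect from their
preservation of quadratic invariants {\rm\cite{Cooper}}. This is consistent with
part {\rm(c)}: when $\sigma<1$, the stabilizing value $u(0)$ in $(\ref{dV})$ also
depends on the terminal value $Fx(T)$.
\end{remark}

\section{Uniform bounds for the linearized dynamics}\label{dynamics}
In this section and the next, the hypotheses of Theorem~\ref{main} hold and
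$h_k\le\bar h$. Since $\bar h$ need not be small relative to $A$, we first use
feedback to make the dynamics slow relative to $\bar h$. By pole placement, there
is a matrix $F_0$ such that $A+BF_0$ has $n$ distinct eigenvalues in
$[-1/(8\bar h),0)$. For $x\in\C S^n$, define
\[
\|x\|_*=\|x\|_\infty+\|x\|_\omega+\Big(\sum_kh_k|x(t_{k-1})|^2\Big)^{1/2}.
\]

\begin{lemma}\label{state}
The solution in Lemma~$\ref{feasible}$ for $A_0=A+BF_0$ satisfies
$\|x\|_*\le c(|a|+\|p\|_\omega)$. Moreover, if $x\in\C S^n$ and
$\dot x=Ax+BU+p$ at the collocation points, then
\begin{equation}\label{xbound}
\|x\|_*\le c\left(|x(0)|+\|p\|_\omega+\|(x,U)\|_\omega\right).
\end{equation}
\end{lemma}

\begin{proof}
The second claim follows from the first with $p$ replaced by $p+B(U-F_0x)$. After
diagonalizing $A_0$, it suffices to consider the scalar equation
$\dot x=-\mu x+p$, with $0<\mu\bar h\le1/8$. Let $x_k=x(t_k)$, and let $d_k$ be
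the maximum of $|x(t)-x_{k-1}|$ over $[t_{k-1},t_k]$. By (P2) and
$\sum_iw_{ki}=2h_k$,
\[
d_k\le2h_k\mu(|x_{k-1}|+d_k)+\sqrt{2h_k}\,\|p\|_k .
\]
Since $2h_k\mu\le1/4$, it follows that
\begin{equation}\label{dk}
d_k\le\tfrac13|x_{k-1}|+2\sqrt{h_k}\,\|p\|_k .
\end{equation}
The identity $x_k=x_{k-1}+\sum_iw_{ki}\dot x(t_{ki})$ now gives
\begin{eqnarray*}
|x_k|&\le&(1-2h_k\mu)|x_{k-1}|+2h_k\mu d_k+\sqrt{2h_k}\,\|p\|_k\\
&\le&(1-h_k\mu)|x_{k-1}|+2\sqrt{h_k}\,\|p\|_k .
\end{eqnarray*}
By convexity of the square,
$|x_k|^2\le(1-h_k\mu)|x_{k-1}|^2+4\|p\|_k^2/\mu$. Summing, we obtain
\[
|x_k|^2+\mu\sum_{j\le k}h_j|x_{j-1}|^2\le|a|^2+4\|p\|_\omega^2/\mu .
\]
By (\ref{dk}), $|x(t)|\le\frac43|x_{k-1}|+2\bar h^{1/2}\|p\|_k$ on interval $k$.
These two bounds control all three terms of $\|x\|_*$.
\end{proof}
\smallskip

The next lemma converts an $\omega$-norm bound for the costate into a sup-norm
bound. It has the role that (P4) has in \cite{HHMRW}; see also \cite{CDHY}.
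\smallskip

\begin{lemma}\label{costate}
If the arrays $\Lambda$ and $q$ and the vector $\gamma$ satisfy
\[
\langle\Lambda,\dot y\rangle=\langle q,y\rangle+\gamma\tr y(T)
\quad\mbox{for all }y\in\C S_0^n,
\]
then $\|\Lambda\|_\infty\le c(|\gamma|+\|\Lambda\|_\omega+\|q\|_\omega)$.
\end{lemma}
\smallskip

\begin{proof}
Let $\lambda\in\C S^n$ be defined by $\dot\lambda(t_{ki})=-q_{ki}$ and
$\lambda(T)=\gamma$. Applying (P1) to $(\lambda,y)$ and to $(y,\lambda)$, we find
\[
\langle\Lambda,\dot y\rangle=\langle\lambda,\dot y\rangle
+4\sum_k(\lambda_k^\sharp)\tr y_k^\sharp .
\]
By (\ref{lead}) in the Appendix,
$2y_k^\sharp=\sum_iw_{ki}P_{N_k-1}(\tau_i)\dot y(t_{ki})$. Since the values
$\dot y(t_{ki})$ are arbitrary,
\[
\Lambda_{ki}=\lambda(t_{ki})+2P_{N_k-1}(\tau_i)\lambda_k^\sharp .
\]
The same formula for $\lambda_k^\sharp$ and the bound $|P_j|\le1$ on $[-1,1]$ give
\begin{equation}\label{diff}
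|\Lambda_{ki}-\lambda(t_{ki})|\le\sqrt{2h_k}\,\|q\|_k .
\end{equation}
In particular, $\|\lambda\|_\omega\le\|\Lambda\|_\omega+2\bar h\|q\|_\omega$.
Next, apply (\ref{chain}) on $[t_{k-1},T]$ with $z=\lambda$ and $\phi=|\cdot|^2$.
Since $\sigma=1$,
\[
|\lambda(t_{k-1})|^2\le|\gamma|^2+2\|\lambda\|_\omega\|q\|_\omega .
\]
Combine this with (P2) and (\ref{diff}).
\end{proof}

\section{Stability of the optimality conditions and proof of
Theorem~\ref{main}}\label{Lip}
Let $\theta=(x,U,\Lambda)$, where $x\in\C S^n$ and $U$ and $\Lambda$ are arrays.
Given $Y=(a,p,q,\gamma)$, where $q_{ki}\in\R^{n+m}$, consider the linear system
\begin{equation}\label{K1}
\dot x=Ax+BU+p\ \mbox{ at the collocation points},\qquad x(0)=a,
\end{equation}
\begin{equation}\label{K2}
\langle\Lambda,\dot y-Ay-BW\rangle=\langle Q(x,U)+q,(y,W)\rangle
+(Gx(T)+\gamma)\tr y(T),
\end{equation}
where (\ref{K2}) is required for all $y\in\C S_0^n$ and all arrays $W$. We use the
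norms
\[
\|\theta\|=\|\theta\|_\omega+\|\theta\|_\infty,\qquad
\|Y\|=|a|+\|p\|_\omega+\|q\|_\omega+\|q\|_\infty+|\gamma| .
\]

\begin{lemma}\label{KKT}
For each $Y$, the system $(\ref{K1})$--$(\ref{K2})$ has a unique solution
$\theta=\C LY$, and $\|\C LY\|\le c\|Y\|$.
\end{lemma}
\smallskip

\begin{proof}
Let $J_2$ be the discrete cost formed from $L_2$ and $C_2$. The system consists of
the first-order conditions for minimizing
$J_2(x,U)+\langle q,(x,U)\rangle+\gamma\tr x(T)$ subject to (\ref{K1}). The map
$(y,W)\mapsto\dot y-Ay-BW$, $y\in\C S_0^n$, is onto by Lemma~\ref{feasible}, and
$J_2$ is positive definite on its null space by Section~\ref{abstract}. Hence the
solution and the multiplier exist and are unique.

Let $\bar x$ be the solution in Lemma~\ref{state} for the data $a$ and $p$. Insert
$(y,W)=(x-\bar x,U-F_0\bar x)$ in (\ref{K2}). The left side vanishes, so (A1) and
the bound $\|\bar x\|_*\le c\|Y\|$ give
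\[
\alpha\|(y,W)\|_\omega^2\le c\|Y\|\left(\|(y,W)\|_\omega+|y(T)|\right)
\le c\|Y\|\,\|(y,W)\|_\omega ,
\]
where the last step is (\ref{xbound}). Thus $\|(x,U)\|_\omega\le c\|Y\|$, and by
(\ref{xbound}) again,
\begin{equation}\label{star}
\|x\|_*\le c\|Y\| .
\end{equation}
Next, let $y$ be the solution in Lemma~\ref{state} for the data $a=0$ and
$p=\Lambda$, and let $W=F_0y$. Then (\ref{K2}) gives
$\|\Lambda\|_\omega^2\le c\|Y\|\,\|\Lambda\|_\omega$. With $W=0$, equation
(\ref{K2}) has the form required in Lemma~\ref{costate}, with data bounded by
$c\|Y\|$, so $\|\Lambda\|_\infty\le c\|Y\|$. Finally, with $y=0$, it says that the
control component of $Q(x(t_{ki}),U_{ki})+q_{ki}$ equals $-B\tr\Lambda_{ki}$. The
control block of $Q$ is invertible by (A1), and therefore
$\|U\|_\infty\le c\|Y\|$.
\end{proof}
\smallskip

Let $V_2$ and $\kappa_2$ denote the optimal cost and the first control for the
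linear-quadratic problem with data $A$, $B$, $Q$, and $G$. Its solution and
multiplier are $\theta_2=\C L(a,0,0,0)$. By Lemma~\ref{KKT},
\begin{equation}\label{upper}
V_2(a)\le c|a|^2,\qquad|\kappa_2(a)|\le c|a| .
\end{equation}

\begin{lemma}\label{nonlinear}
There exist $r>0$ and $\rho>0$, independent of the horizon, mesh, and degrees, such
that for $|a|\le\rho$, the first-order conditions for $(\ref{D})$ have exactly one
solution $\theta$ with $\|\theta\|\le r$. It gives a strict local minimizer, and
\begin{equation}\label{close}
\|\theta\|\le c|a|,\quad|\kappa(a)-\kappa_2(a)|\le c|a|^2,\quad
|V(a)-V_2(a)|\le c|a|^3 .
\end{equation}
\end{lemma}

\begin{proof}
For small $r$, each $U_{ki}$ is an interior point of $\C U$. Feasibility and
stationarity of the Lagrangian $J+\langle\Lambda,f(x,U)-\dot x\rangle$ are then
equivalent to $\theta=\C L(a,\C R(\theta))$, where $\C R(\theta)=(p,q,\gamma)$ is
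given by
\begin{eqnarray*}
p&=&f(x,U)-Ax-BU,\\
q&=&\nabla L(x,U)-Q(x,U)+\big(\nabla f(x,U)-[A\ \ B]\big)\tr\Lambda,\\
\gamma&=&\nabla C(x(T))-Gx(T).
\end{eqnarray*}
Each entry is a fixed function of the values of $\theta$ at one point. This
function and its derivative vanish at the origin, and the derivative is Lipschitz
continuous nearby. Hence $\C R(0)=0$, and on a fixed ball,
\[
\|\C R(\theta)-\C R(\theta')\|\le
c\max\{\|\theta\|,\|\theta'\|\}\,\|\theta-\theta'\| .
\]
By Lemma~\ref{KKT}, we can choose first $r$ and then $\rho$ so that
$\theta\mapsto\C L(a,\C R(\theta))$ maps the ball of radius $r$ into itself with
Lipschitz constant $1/2$. The fixed point satisfies $\|\theta\|\le c|a|$ and
$\|\theta-\theta_2\|\le c\|\theta\|^2\le c|a|^2$. Since
$|J(x,U)-J_2(x,U)|\le c\|\theta\|^3$, we obtain (\ref{close}).

Let $(y,W)\ne0$ satisfy the constraints linearized at $\theta$, with $y(0)=0$. By
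(\ref{xbound}), $\|y\|_\infty\le c\|(y,W)\|_\omega$, so $\|(y,W)\|_\omega>0$. The
Hessian of the Lagrangian in this direction is at least
\[
(\alpha-c|a|)\|(y,W)\|_\omega^2-c|a|\,|y(T)|^2,
\]
which is positive for small $\rho$. By the second-order sufficient condition
\cite[Thm.~12.6]{NW}, $(x,U)$ is a strict local minimizer.
\end{proof}
\smallskip

Lemma~\ref{nonlinear} proves Theorem~\ref{main}(a). For part (b), we first show
that
\begin{equation}\label{almost}
\nabla V_2(a)\tr(Aa+B\kappa_2(a))+L_2(a,\kappa_2(a))\le\eta|a|^2
\quad\mbox{for all }a,
\end{equation}
where $\eta=0$ if (A2) holds and $\eta=c/T$ otherwise. The first case is
Theorem~\ref{linear}. In the second, (\ref{dV}) with $F=0$ bounds the left side by
$c|x(T)|^2$, where $x$ is the optimal linear-quadratic state. By (\ref{star}) and
$\sum_kh_k=T/2$, there is an index $k$ with $|x(t_{k-1})|^2\le c|a|^2/T$. The
restriction of the solution to $[t_{k-1},T]$ is optimal for the discrete problem
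on that part of the mesh. Applying (\ref{star}) to this problem gives
$|x(T)|\le c|x(t_{k-1})|$, which proves (\ref{almost}).

Take $T_0$ large enough that $\eta\le\alpha/4$. By (A1), (\ref{upper}), and
(\ref{almost}), we have $\alpha|a|^2/4\le c|a|\,|\nabla V_2(a)|$. The eigenvalues
of the positive definite matrix $\nabla^2V_2$ are therefore bounded away from
zero:
\begin{equation}\label{equiv}
c^{-1}|a|^2\le V_2(a)\le c|a|^2 .
\end{equation}

Now consider a sampling interval for which $b=\xi(s_j)$ satisfies $|b|\le\rho$.
Near the origin, $|f(\xi,\kappa(b))|\le c(|\xi|+|b|)$. If $\rho$ and $\delta$ are
small, the solution exists on $[s_j,s_{j+1}]$, and Gronwall's inequality gives
$|\xi(s)-b|\le c\delta|b|\le|b|/2$. By (\ref{upper}) and (\ref{close}),
\[
|v(s)-\kappa_2(\xi(s))|\le c(\rho+\delta)|\xi(s)| .
\]
We expand $f$ and $L$ at the origin and use (\ref{almost}) at $\xi(s)$ to obtain
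\[
\frac{d}{ds}V_2(\xi)+L(\xi,v)\le(\eta+c\rho+c\delta)|\xi|^2,\qquad
L(\xi,v)\ge\frac\alpha4|\xi|^2 .
\]
After decreasing $\rho$ and $\delta$ and increasing $T_0$, it follows that
\begin{equation}\label{decay}
\frac{d}{ds}V_2(\xi)\le-\frac{L(\xi,v)}{1+\epsilon/2}\le-c^{-1}V_2(\xi).
\end{equation}
By (\ref{equiv}), we can choose $\rho_0$ so that $|a|\le\rho_0$ and
$V_2(b)\le V_2(a)$ imply $|b|\le\rho$. By induction on $j$, (\ref{decay}) holds on
every sampling interval. This gives the exponential bound, as well as
$\int_0^\infty L(\xi,v)\,ds\le(1+\epsilon/2)V_2(a)$. Finally,
$V(a)\ge(1-c|a|)V_2(a)$ by (\ref{close}) and (\ref{equiv}), so the cost bound holds
when $\rho_0$ is small. The proof of Theorem~\ref{main} is complete.

\section{Illustrations}\label{examples}
Both examples are worked out analytically.

\subsection{Example 1}
The instability in Theorem~\ref{points}(c) occurs when $h\|A\|$ is large. For the
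flipped Radau points, it can also occur when $h\|A\|$ is as small as we like, so a
mesh condition of the kind used in \cite{HHMRW} does not exclude it. Nor does it
help to compute the initial control from the minimum principle.

Let $\sigma=-1$, fix $N\ge1$, and take $h_k=1$ and $T=2K$. We identify $\R^2$ with
$\mathbb C$ and consider
\[
\dot x=(\mu+{\rm i}\nu)x+u,\quad L=\tfrac12(\eta|x|^2+|u|^2),\quad
C=\tfrac12\big(\mu+\sqrt{\mu^2+\eta}\,\big)|x|^2,
\]
where $\nu\in(0,1/8]$ is arbitrary, $0\le\mu\le\nu$, and $0<\eta\le1$. The system
is controllable, $C=V_\infty$, and (A1) and (A2) hold. Since
$2|\mu+{\rm i}\nu|<1$, (P2) shows that $U=0$ determines a unique discrete state.
It satisfies $x(t_k)=\zeta x(t_{k-1})$ for a number $\zeta$ that depends
continuously on $\mu$. When $\mu=0$, (\ref{chain}) on the first interval gives
\[
|x(t_1)|^2=|a|^2-4|x_1^\sharp|^2 .
\]
Here $x_1^\sharp\ne0$ for $a\ne0$. Otherwise $\dot x-{\rm i}\nu x$ would have
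degree less than $N$ and $N$ zeros, so a nonzero polynomial would solve
$\dot x={\rm i}\nu x$. Hence we can fix $\mu>0$ with $|\zeta|<1$. The cost of the
zero control gives
\[
V(a)\le c\,(\eta+|\zeta|^{2K})|a|^2,
\]
with $c$ independent of $\eta$ and $K$. The optimal controls satisfy
$\omega_i|U_{1i}|^2\le2V(a)$. The discrete costate at $t=0$ is the multiplier of
the initial condition, which is $\nabla V(a)$, so the minimum principle gives the
control $-\nabla V(a)$. For small $\eta$ and large $K$, the first control, the
extrapolated control, and the minimum principle control are thus all bounded by
$\mu|a|/2$. With any of them, $|\xi(s)|\ge e^{\mu s/2}|a|$. By
Theorem~\ref{linear}, the standard Radau points on the same mesh give a stable
closed loop.

\subsection{Example 2}
With exact dynamics, a receding horizon scheme with the terminal constraint
$x(T)=0$ can only be feasible at states that can be steered to the origin. This
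fails for the standard Radau scheme of every degree $N\ge2$ when active control
constraints are imposed only at the collocation points.

Consider $\dot x=\beta(x+u)$ with $\beta>0$ and $|u|\le1$. Every trajectory that
starts from $a>1$ tends to infinity. Let $K=1$ and identify $[0,T]$ with $[-1,1]$.
The quadratic through $(-1,1)$, $(\tau_2,1)$, and $(1,0)$ is strictly concave. It
has positive slope at $-1$ and values in $(0,1)$ at $\tau_i$ for $i>2$. By lowering
the middle value slightly, we obtain a quadratic $y$ with
\[
y(-1)=1,\quad y(1)=0,\quad y'(-1)>0,\quad|y(\tau_i)|<1\ \mbox{ for }i\ge2 .
\]
Let $\eta=y'(-1)/(2\beta)$, $x=(1+\eta)y$, and
$U_{1i}=x'(\tau_i)/\beta-x(\tau_i)$. Then $U_{11}=-(1-\eta-2\eta^2)$, while
$U_{1i}\to-y(\tau_i)$ as $\beta\to\infty$. For large $\beta$, all the controls lie
in $[-1,1]$, and the discrete state moves from $a=1+\eta$ exactly to the origin.
Thus the set $\C Z_{\C K}$ in Corollary~\ref{constrained} cannot be replaced by
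constraints at the collocation points.

\section{Conclusions}
For linear time-invariant dynamics, the standard Radau collocation equations are
invariant under a flow that acts as a time shift. Under (A1) and (A2), the
quadratic cost decreases along this flow, and the first discrete control
stabilizes the continuous system on every mesh. For smooth nonlinear systems with
a controllable linearization, the conclusion holds locally under fast sampling,
with constants that depend on the discretization only through a bound for the mesh
spacing. The flipped points have the same convergence theory but can produce an
unstable closed loop. Among points with positive weights, the Lyapunov inequality
for the first control characterizes the standard Radau points. We have not
determined whether other points with $\tau_1=-1$ and $\tau_N<1$ can be stabilizing
on every mesh by way of a different Lyapunov function.

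\section{Appendix: Proof of (P1) and (P2)}
Each term in (P1) is unchanged by an affine change of time, so it suffices to
consider scalar $y,z\in\C P_N$ on $[-1,1]$. Integration by parts gives
$\int_{-1}^1P_{N-1}P_N'\,d\tau=2$, and $P_{N-1}$ is orthogonal to the derivative of
$z-z^\sharp P_N$. Since the quadrature is exact on $\C P_{2N-2}$,
\begin{equation}\label{lead}
\sum_i\omega_iP_{N-1}(\tau_i)z'(\tau_i)=\int_{-1}^1P_{N-1}z'\,d\tau=2z^\sharp .
\end{equation}
The polynomial $y-y^\sharp\pi$ lies in $\C P_{N-1}$ and agrees with $y$ at each
$\tau_i$. Since $P_N$ is orthogonal to $z'$, we obtain
\[
\sum_i\omega_iy(\tau_i)z'(\tau_i)=\int_{-1}^1(y-y^\sharp\pi)z'\,d\tau
=\int_{-1}^1yz'\,d\tau-2\sigma y^\sharp z^\sharp .
\]
Summing over components and mesh intervals gives (P1). For (P2), the quadrature is
exact for $|\dot y|^2$, so $\|\dot y\|_k$ is the $L^2$ norm of $\dot y$ on
$[t_{k-1},t_k]$. The bound then follows from the Schwarz inequality.

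\begin{thebibliography}{99}

\bibitem{AM} {\sc B.~D.~O. Anderson and J.~B. Moore}, {\em Optimal Control: Linear
Quadratic Methods}, Prentice-Hall, 1990.

\bibitem{BMP} {\sc F.~Blanchini, S.~Miani, and F.~A. Pellegrino}, {\em Suboptimal
receding horizon control for continuous-time systems}, IEEE Trans. Automat.
Control, 48 (2003), pp.~1081--1086.

\bibitem{Burrage} {\sc K.~Burrage}, {\em High order algebraically stable
Runge--Kutta methods}, BIT, 18 (1978), pp.~373--383.

\bibitem{BB} {\sc K.~Burrage and J.~C. Butcher}, {\em Stability criteria for
implicit Runge--Kutta methods}, SIAM J. Numer. Anal., 16 (1979), pp.~46--57.

\bibitem{CDHY} {\sc W.~Chen, W.~Du, W.~W. Hager, and L.~Yang}, {\em Bounds for
integration matrices that arise in Gauss and Radau collocation}, Comput. Optim.
Appl., 74 (2019), pp.~259--273.

\bibitem{Cooper} {\sc G.~J. Cooper}, {\em Stability of Runge--Kutta methods for
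trajectory problems}, IMA J. Numer. Anal., 7 (1987), pp.~1--13.

\bibitem{Garg} {\sc D.~Garg, M.~A. Patterson, W.~W. Hager, A.~V. Rao, D.~A. Benson,
and G.~T. Huntington}, {\em A unified framework for the numerical solution of
optimal control problems using pseudospectral methods}, Automatica, 46 (2010),
pp.~1843--1851.

\bibitem{GN} {\sc L.~Gr\"une and D.~Ne\v si\'c}, {\em Optimization-based
stabilization of sampled-data nonlinear systems via their approximate
discrete-time models}, SIAM J. Control Optim., 42 (2003), pp.~98--122.

\bibitem{GE} {\sc \'E.~Gyurkovics and A.~M. Elaiw}, {\em Stabilization of
sampled-data nonlinear systems by receding horizon control via discrete-time
approximations}, Automatica, 40 (2004), pp.~2017--2028.

\bibitem{HHMRW} {\sc W.~W. Hager, H.~Hou, S.~Mohapatra, A.~V. Rao, and X.-S. Wang},
{\em Convergence rate for a Radau hp collocation method applied to constrained
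optimal control}, Comput. Optim. Appl., 74 (2019), pp.~275--314; arXiv:1605.02121.

\bibitem{HW} {\sc E.~Hairer and G.~Wanner}, {\em Solving Ordinary Differential
Equations II}, 2nd ed., Springer, 1996.

\bibitem{JH} {\sc A.~Jadbabaie and J.~Hauser}, {\em On the stability of receding
horizon control with a general terminal cost}, IEEE Trans. Automat. Control, 50
(2005), pp.~674--678.

\bibitem{Mayne} {\sc D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M.
Scokaert}, {\em Constrained model predictive control: Stability and optimality},
Automatica, 36 (2000), pp.~789--814.

\bibitem{MD} {\sc M.~Muehlebach and R.~D'Andrea}, {\em On the approximation of
constrained linear quadratic regulator problems and their application to model
predictive control -- supplementary notes}, arXiv:1803.05510, 2018.

\bibitem{NW} {\sc J.~Nocedal and S.~J. Wright}, {\em Numerical Optimization},
2nd ed., Springer, 2006.

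\bibitem{Szego} {\sc G.~Szeg\H{o}}, {\em Orthogonal Polynomials}, American
Mathematical Society, 1939.

\end{thebibliography}
\end{document}
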